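# Self-similar Neural Networks on Spheres Learn Symmetries that Commute with the Driving Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract**—*A self-similar neural network is trained on randomly transformed copies of itself. On the circle it becomes regularly spaced, which suggests that it learns a finite version of the group that drives it. On the circle, however, that group cannot be distinguished from the group of isometries commuting with it. We ask which of the two is learned.*

*We answer the question for $N$ units on a sphere of dimension at least two, driven by uniform orthogonal, unitary or symplectic rotations, with a sufficiently small constant learning parameter. From any $N\ge2$ distinct initial points, the network almost surely acquires as an asymptotic symmetry a subgroup of the commuting group, maximal among those whose order divides $N$. Under ordinary rotations an even number of units form antipodal pairs, but no network of three or more units settles to a fixed shape. Under unitary rotations the units collapse to a regular polygon on one great circle. Under symplectic rotations a fixed shape is certain if and only if $N$ is not a multiple of $24$ or is one of $24$, $48$ and $120$.*

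**Keywords**—Self-similarity, Kohonen learning rule, Symmetry, Synchronisation by noise, Finite quaternion groups.

## 1. INTRODUCTION: WHICH SYMMETRY IS LEARNED?

Clippingdale and Wilson (1996) introduced a Kohonen network whose input at each iteration is a randomly transformed copy of its own point set. For a suitable constant learning parameter they proved convergence to regular spacing on the circle, and they observed convergence to lattices on the torus. They took this regularity to reflect the group $G$ of transformations. There are two ways to make that interpretation precise:

1. The network becomes invariant under a finite subgroup of $G$.
2. The network becomes invariant under a finite group of isometries which commute with $G$.

On the circle and the torus these statements coincide. On the ordinary sphere they differ: the first suggests that twelve units might settle on an icosahedron, while the second offers only the antipodal map. We show that the second describes what happens on spheres, and we determine exactly which groups occur.

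Apart from the circle theorem, the closest results known to us are of two kinds. The first concerns competitive learning with independent external inputs. There Burton and Faris (1996) studied the exponential merging of different runs, and Bouton and Pagès (1997) proved irreducibility and uniform ergodicity in several dimensions. The second concerns non-interacting points moved by a common random map. Synchronisation up to a finite commuting symmetry goes back to Antonov (1984) on the circle, and Engel and Shalova (2026) show that a random quadratic flow gathers points on a sphere into two antipodal clusters. Neither kind of result applies here, because the input depends on the state, and the units interact and do not merge.

We first define the network, then state the results and work out the three families of spheres. The convergence proof is given in the Appendix.

## 2. THE NETWORK AND ITS LEARNING RULE

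Let $\mathbb F$ be the real numbers, the complex numbers or the quaternions. Matrices act on $\mathbb F^m$ from the left and scalars from the right. We write $\langle x,y\rangle=\operatorname{Re}x^*y$, and $S$ for the unit sphere with geodesic distance $d$. The cases considered are listed in Table 1.

**TABLE 1. Spheres, Driving Groups and Commuting Groups**

| $\mathbb F$ | Sphere $S$ | Driving group $G$ | Unit scalars $Z$ |
|---|---|---|---|
| $\mathbb R$, $m\ge3$ | $S^{m-1}$ | $SO(m)$ | $\{1,-1\}$ |
| $\mathbb C$, $m\ge2$ | $S^{2m-1}$ | $U(m)$ | unit circle |
| $\mathbb H$, $m\ge2$ | $S^{4m-1}$ | $Sp(m)$ | unit quaternions |

The isometries commuting with $G$ are the maps $x\mapsto xq$, $q\in Z$. We call the sets $xZ$ *fibres*.

A state is a set $X=\{x_1,\dots,x_N\}$ of $N\ge2$ distinct points of $S$. The space of states, with the Hausdorff distance $\rho$, is denoted by $\Omega$. As on the circle, units move along arcs. For $t=d(x,y)<\pi$ and a tangent vector $v$ at $x$, put

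$$\log_xy=\frac{t}{\sin t}(y-x\cos t),\qquad \exp_xv=x\cos|v|+v\,\frac{\sin|v|}{|v|}.$$

A rotation $T\in G$ is *tie-free* for $X$ if each $Tx_i$ has a unique nearest unit. The updated state $\Phi_T(X)$ then consists of the points

$$x_j'=\exp_{x_j}v_j,\qquad v_j=\alpha\sum_{i\in\Lambda_j}\log_{x_j}Tx_i,\tag{1}$$

where $\Lambda_j$ is the set of $i$ for which $x_j$ is nearest to $Tx_i$.

The network evolves by $X(n)=\Phi_{T(n)}(X(n-1))$, where the $T(n)$ are independent and uniform (Haar) on $G$. Almost every $T$ is tie-free, and $\Phi_T(X)$ is continuous near every tie-free pair $(T,X)$. We always assume $0<\alpha\le1/(10N)$, which keeps the units distinct (Lemma 1). The rule satisfies

$$\Phi_T(Xq)=\Phi_T(X)q,\qquad \Phi_T(gX)=g\,\Phi_{g^{-1}Tg}(X),\qquad q\in Z,\ g\in G.\tag{2}$$

## 3. NETWORKS ON SPHERES

### 3.1. Persistence of Symmetry

For a subgroup $\Gamma$ of $Z$, call $X$ *$\Gamma$-symmetric* if $X\Gamma=X$. Such a symmetry, once present, is never lost.

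**THEOREM 1.** *If $X(0)$ is $\Gamma$-symmetric, then $|\Gamma|$ divides $N$ and every $X(n)$ is $\Gamma$-symmetric. If $|\Gamma|=N$, every $X(n)$ is a rotated copy of $X(0)$.*

*Proof.* The group $\Gamma$ acts freely on $X(0)$, and the first identity in (2) preserves the symmetry. If $|\Gamma|=N$, each state has the form $x\Gamma$, and $G$ is transitive on $S$. □

### 3.2. Emergence of Symmetry

The asymptotic symmetries of a run form the set

$$\Gamma_\infty=\{h\in Z:\ \rho(X(n)h,X(n))\to0\}.\tag{3}$$

Call a subgroup of $Z$ *$N$-maximal* if it is maximal under inclusion among the subgroups whose order divides $N$.

A state $Y\in\Omega$ is a *limit shape* of the run if $\min_{g\in G}\rho(X(n),gY)$ tends to zero along a subsequence. The network *crystallises* if, for some $Y$, this holds along the whole sequence.

**THEOREM 2.** *For each case in Table 1 and each $N\ge2$, there is an $\alpha_0>0$ such that the following hold for $0<\alpha\le\alpha_0$.*

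*(i) From every initial state, with probability 1, $\Gamma_\infty$ is an $N$-maximal subgroup of $Z$ and the convergence in (3) is exponentially fast.*

*(ii) If the initial units are independent and uniform on $S$, each $N$-maximal subgroup is conjugate to $\Gamma_\infty$ with positive probability.*

*(iii) From every initial state, with probability 1, the network crystallises if and only if $|\Gamma_\infty|=N$. Its final shape is then $x\Gamma_\infty$, for any $x\in S$.*

The proof is in the Appendix. The consequences for the three families are quite different.

**THEOREM 3.** *Let $N\ge2$ and $0<\alpha\le\alpha_0$.*

*(a) For $G=SO(m)$, almost surely the limit shapes are exactly the states with $Y=-Y$ if $N$ is even, and all states if $N$ is odd.*

*(b) For $G=U(m)$, the network almost surely crystallises to a regular $N$-gon in a fibre.*

*(c) For $G=Sp(m)$, the network almost surely crystallises if $24\nmid N$ or $N\in\{24,48,120\}$. For every other $N$, starting from independent uniform units, the probability of crystallising lies strictly between 0 and 1.*

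*Proof.* Part (a) follows from Theorem 2(i) and Lemmas 4 and 7 of the Appendix. For (b), the only $N$-maximal subgroup of the circle is the group of $N$th roots of unity.

For (c) we use the classification of finite groups of unit quaternions (Conway & Smith, 2003). Up to conjugacy, they are the cyclic groups, the binary dihedral groups, and the binary tetrahedral, octahedral and icosahedral groups, of orders 24, 48 and 120. The tetrahedral group lies in the other two exceptional groups, and in no cyclic or binary dihedral group.

A cyclic or binary dihedral group whose order divides $N$ lies in a group of the same type of order $N$. Hence every $N$-maximal group has order $N$ when $24\nmid N$ or $N\in\{24,48,120\}$. For any other multiple of 24, an $N$-maximal group containing the tetrahedral group has order less than $N$, while a cyclic group of order $N$ is also $N$-maximal. Now apply Theorem 2. □

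### 3.3. Discussion

On the ordinary sphere, twelve units form six antipodal pairs, which then wander through all possible arrangements. On $S^7$ under $Sp(2)$, a network of 120 units always crystallises, and from a uniform random start it has positive probability of forming the vertices of the 600-cell. A network of 72 units may instead become three copies of the 24-cell whose relative positions never settle.

In the mean, rule (1) is gradient descent on the self-similarity error, as Clippingdale and Wilson found on the circle. This does not determine the eventual state. The polygons of Theorem 3(b) lie on one great circle, so their error per unit is bounded away from zero for all $N$, whereas the least possible error per unit tends to zero.

## 4. CONCLUSIONS: SYMMETRY WITHOUT RIGIDITY

On the circle, acquiring a symmetry and settling to a rigid shape are the same event. On the spheres of Table 1, with a small learning parameter, they come apart. The network acquires a commuting symmetry that cannot be enlarged with the given number of units, and it becomes rigid only if that symmetry permutes all the units transitively.

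We have not treated large learning parameters, or $S^3$ driven by $Sp(1)$, where there is only one fibre and our method does not apply.

## APPENDIX: PROOF OF CONVERGENCE TO A MAXIMAL SYMMETRY

Like the circle proof, the argument combines local attraction with global accessibility. Lemmas 1 and 2 keep the units apart. Lemma 3 shows that symmetric networks attract their neighbours. Lemmas 4–8 show that a maximal symmetry can be approached from anywhere.

### Preliminaries

Let $dy$ be the uniform probability measure on $S$, let $V_j$ be the Voronoi cell of $x_j$, and put

$$\delta(X)=\min_{j\ne k}|x_j-x_k|,\qquad \mathcal E(X)=\tfrac12\int\min_jd(y,x_j)^2\,dy,\qquad F_j=\int_{V_j}\log_{x_j}y\,dy.$$

Write $\|F\|^2=\sum_j|F_j|^2$. Positive constants $c$ and $C$ depend only on $S$ and $N$, and may change from line to line.

Each $Tx_i$ is uniform on $S$, so $E[v_j]=\alpha NF_j$. Also $|v_j|\le\pi\alpha N$. Since $\exp_x$ is 1-Lipschitz, $d(y,x_j')\le|\log_{x_j}y-v_j|$. Squaring and integrating over the old cells bounds the mean change in $\mathcal E$ at one iteration, and the bound on $|v_j|$ bounds its size:

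$$E[\Delta\mathcal E]\le-\alpha N\|F\|^2+C\alpha^2,\qquad|\Delta\mathcal E|\le C\alpha.\tag{A.1}$$

Let $w=x_j-x_k$ and $y\in V_j$. Then $\langle x_j,w\rangle=|w|^2/2$ and $\langle y,w\rangle\ge0$. Since $t/\sin t\ge1$ and $t\cot t\le1$,

$$\langle\log_{x_j}y,w\rangle\ge\langle y,w\rangle-\tfrac12|w|^2\ge-\tfrac12|w|^2.\tag{A.2}$$

### Separation of the units

**LEMMA 1.** *For tie-free $T$, $\delta(\Phi_T(X))\ge\delta(X)/2$.*

*Proof.* By (A.2) and $\alpha N\le1/10$,

$$\langle x_j',w\rangle\ge(\cos|v_j|-\alpha N)\,|w|^2/2\ge|w|^2/4.$$

Likewise $\langle x_k',-w\rangle\ge|w|^2/4$. Adding gives $|x_j'-x_k'|\ge|w|/2$. □

The next proof uses the fact, familiar in vector quantisation (cf. Pagès, 1998), that the gradient stays away from zero near collisions.

**LEMMA 2.** *There is a $\delta_0>0$ such that, for small $\alpha$ and any initial state, the network almost surely visits the compact set $K=\{\delta\ge\delta_0\}$ infinitely often. Moreover, $\sup_nE[\delta(X(n))^{-\beta}]<\infty$ for some $\beta\in(0,1]$.*

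*Proof.* We claim that for some $\delta_0>0$,

$$\|F\|^2\ge c\quad\text{whenever }\delta(X)<\delta_0.\tag{A.3}$$

Otherwise there is a sequence of states with $\|F\|\to0$, in which every unit converges and at least two converge to the same point $p$. The cells of the units tending to $p$ eventually cover a fixed ball about $p$. Along a subsequence, therefore, one such cell $V_j$ has measure bounded below.

Let $x_k$ be another unit tending to $p$, and put $w=x_j-x_k$ and $e=w/|w|$. By (A.2),

$$\langle F_j,e\rangle\ge\int_{V_j}\langle y,e\rangle\,dy-|w|/2.$$

The integral is bounded away from zero, because $V_j\subset\{\langle y,e\rangle\ge0\}$ has measure bounded below. As $w\to0$, this is a contradiction, and (A.3) follows.

By (A.1) and (A.3), $E[\Delta\mathcal E]\le-c\alpha$ outside $K$ when $\alpha$ is small. Since $\mathcal E$ is bounded, the hitting time of $K$ has mean at most $C/\alpha$ from every state. By the Markov property it has an exponential tail, uniformly in the starting state. This gives the recurrence.

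Put $\delta_1=\min(\delta_0,\delta(X(0)))$. If $\delta(X(n))<2^{-k}\delta_1$, Lemma 1 shows that $n>k$ and that $X(n-k),\dots,X(n)$ all lie outside $K$. The probability of this decays exponentially in $k$, uniformly in $n$, which gives the moment bound. □

### Attraction to symmetric states

**LEMMA 3.** *For all sufficiently small $\alpha$, depending only on $S$ and $N$, the following holds. Let $X(0)$ be $\Gamma$-symmetric with $\Gamma\ne\{1\}$, and drive a second network $Y(n)$ by the same rotations. Then, with probability tending to 1 as $Y(0)\to X(0)$, there is a $q\in Z$ such that $y_j(n)-x_j(n)q\to0$ exponentially fast for every $j$.*

*Proof.* Define

$$D(X,Y)^2=\min_{q\in Z}\sum_j|y_j-x_jq|^2.$$

*One iteration.* Let $X$ be $\Gamma$-symmetric and let $D=D(X,Y)>0$ be small. For $y\in V_j$, sum the inequalities $\langle y,x_j\rangle\ge\langle y,x_jh\rangle$ over $h\in\Gamma$. Since $\sum_{h\in\Gamma}h=0$, we obtain $d(y,x_j)\le\pi/2$. In particular, $\ell(x,y)=\log_xy$ has bounded derivatives near all the pairs that occur below.

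By (2), we may multiply $Y$ by a unit scalar so that $q=1$ attains the minimum. Then $\sum_ix_i^*y_i$ is real. Let $u_i$ be the component of $y_i-x_i$ tangent to $S$ at $x_i$. We have $y_i-x_i=u_i+O(D^2)$, and

$$\xi_i:=x_i^*u_i=\operatorname{Im}x_i^*y_i,\qquad\sum_i\xi_i=0.\tag{A.4}$$

Let $\hat Y$ be the result of updating $Y$ with the index sets $\Lambda_j$ of $X$, and let $\hat v_j$ be its update vectors. Both $v_j$ and $\hat v_j$ are $O(\alpha)$, and their difference is $O(\alpha D)$. The formula for $\exp$ therefore gives

$$\hat y_j-x_j'=(y_j-x_j)+(\hat v_j-v_j)+O(\alpha^2D).$$

Hence $J=D^{-2}\sum_j|\hat y_j-x_j'|^2$ satisfies $J=1+O(\alpha)$ and, more precisely,

$$J=1+\frac{2\alpha}{D^2}\sum_j\sum_{i\in\Lambda_j}\big\langle u_j,\ \partial_1\ell(x_j,Tx_i)u_j+\partial_2\ell(x_j,Tx_i)Tu_i\big\rangle+O(\alpha^2+\alpha D).\tag{A.5}$$

The terms in $\partial_2\ell$ have total mean zero. Indeed, the vectors fixed by the stabiliser of $x_i$ in $G$ are exactly those of $x_i\mathbb F$. Averaging over this stabiliser gives $E[Tu_i\mid Tx_i=y]=y\xi_i$. The mean of their sum is therefore

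$$\sum_j\int_{V_j}\Big\langle u_j,\ \partial_2\ell(x_j,y)\Big(y\sum_i\xi_i\Big)\Big\rangle\,dy,$$

which vanishes by (A.4).

The tangential part of $-\partial_1\ell(x,y)$ is the Hessian of $d(\cdot,y)^2/2$ at $x$. Its eigenvalues are $1$ and $t\cot t\le1$, where $t=d(x,y)$. Thus

$$E[J]\le1-2\alpha N\,a(X)+C\alpha(\alpha+D),\qquad a(X)=\min_j\int_{V_j}t\cot t\,dy.$$

The integrand is non-negative because $t\le\pi/2$. If $X\in K$, each cell contains a fixed ball about its unit, so $a(X)\ge c$. If $X\notin K$, then (A.3) applies. In either case $2a(X)+\|F\|^2\ge c$.

Now $Je^{\Delta\mathcal E}\le J+\Delta\mathcal E+C\alpha^2$. Together with (A.1), this shows that when $\alpha$ and $D$ are below fixed thresholds,

$$E\big[D(X',\hat Y)^2e^{\mathcal E(X')}\big]\le(1-c\alpha)\,D^2e^{\mathcal E(X)}.\tag{A.6}$$

The true update of $Y$ equals $\hat Y$ unless the two networks have different index sets. In that event there are $i$ and $j\ne k$ with

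$$\langle Tx_i,x_j-x_k\rangle\ge0\ge\langle Ty_i,y_j-y_k\rangle,$$

so that $|\langle Tx_i,x_j-x_k\rangle|\le4D$. Since $Tx_i$ is uniform, this has probability at most $CD/\delta(X)$.

*All iterations.* By Theorem 1 these estimates apply at every $X(n)$. Write $D_n=D(X(n),Y(n))$, let $\varepsilon=D_0$ be small, and define $\lambda$ by $\lambda^3=1-c\alpha$, with $c$ as in (A.6). Stop at the first iteration $n$ at which the index sets differ or $D_n>\sqrt\varepsilon\,\lambda^n$.

By (A.6) and Markov's inequality, the probability of stopping at $n$ with equal index sets is at most $C\varepsilon\lambda^n$. The probability of stopping at $n+1$ with different index sets is at most

$$E\Big[\min\Big(1,\frac{C\sqrt\varepsilon\,\lambda^n}{\delta(X(n))}\Big)\Big]\le(C\sqrt\varepsilon\,\lambda^n)^\beta\,\sup_kE[\delta(X(k))^{-\beta}].$$

By Lemma 2, the sum of these bounds over $n$ tends to zero with $\varepsilon$.

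If we never stop, $D_n$ decays exponentially. Since $J\le C$, the minimising scalars satisfy $|q_{n+1}-q_n|\le CD_n$. They therefore converge exponentially to some $q$. □

### Accessibility of symmetric states

An *invariant family* is a non-empty, relatively closed, $G$-invariant set $B\subset\Omega$ such that $\Phi_T(X)\in B$ whenever $X\in B$ and $T$ is tie-free for $X$.

**LEMMA 4.** *For $\alpha$ as in Lemma 2, the limit shapes almost surely form an invariant family.*

*Proof.* They form a closed $G$-invariant set, which is non-empty by Lemma 2. Fix a countable base for $\Omega$. Consider the pairs of basic sets $O,O'$ for which the probability of moving into $O'$ is bounded away from zero on $O$. By the conditional Borel–Cantelli lemma, almost surely for every such pair, infinitely many visits to $O$ imply infinitely many to $O'$.

By continuity, the accumulation points of the run in $\Omega$ are therefore closed under tie-free updates. By (2), so are their rotations. □

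We now show that invariant families are large, by moving selected units while the others stay fixed. This is a form of ensemble control (cf. Agrachev & Sarychev, 2019), for which we give a direct construction.

For an invertible matrix $L$, write $[L]x=Lx/|Lx|$. A *stretch* is a matrix that is diagonal, with positive entries, in some orthonormal basis. An *elementary subspace* $W$ is a real plane if $\mathbb F=\mathbb R$, and an $\mathbb F$-line otherwise. A *generator* of $W$ is a skew-Hermitian matrix $A$ such that $-A^2$ is the orthogonal projection onto $W$.

If each input $Tx_i$ is nearest to $x_i$ itself, the update applies to every unit the same map

$$f_T(x)=\exp_x(\alpha\log_xTx).$$

**LEMMA 5.** *An invariant family $B$ is preserved by $[L]$ for every stretch $L$.*

*Proof.* Let $A$ be a generator of $W$, and put $T=e^{\theta A}$. On a compact subset of $\Omega$, the update is given by $f_T$ for small $\theta$. Taylor expansion gives

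$$e^{-\alpha\theta A}f_T(x)=x+\tfrac12\alpha(1-\alpha)\theta^2\big(A^2x-\langle A^2x,x\rangle x\big)+O(\theta^3).$$

Up to the error term, this is an Euler step for the flow $[e^{sA^2}]$, which keeps distinct points distinct. Iterating and letting $\theta\to0$ shows that $[e^{sA^2}]$ preserves $B$ for $s\ge0$. Thus we may shrink any elementary subspace by any factor.

Positive multiples of the identity act trivially, so this suffices for $\mathbb C$ and $\mathbb H$. For $\mathbb R$, shrinking all the coordinate planes equally acts trivially. Hence a coordinate plane can also be expanded, by shrinking all the others. The vectors $e_k+e_l$, $k\ne l$, span $\mathbb R^m$ for $m\ge3$, so these operations give every stretch. □

**LEMMA 6.** *Let $X$ belong to an invariant family $B$, let $v\in S$, and let $W\subset v^\perp=\{x:v^*x=0\}$ be elementary with generator $A$. Suppose that $X\cap v^\perp\subset W$. Then for every real $s$,*

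$$(X\setminus W)\cup e^{sA}(X\cap W)\in B.$$

*Proof.* Let $L$ be the identity on $v\mathbb F$ and multiplication by $\varepsilon$ on $v^\perp$. Then $[L]$ fixes the units in $W$. Any other unit has the form $x=va+z$ with $a\ne0$ and $z\in v^\perp$, and

$$[L]x=va/|a|+\varepsilon z/|a|+O(\varepsilon^2).$$

These images are separated by at least a constant times $\varepsilon$, and $T=e^{\theta A}$ moves them by $O(\varepsilon\theta)$. The units in $W$ move by $O(\theta)$, and their distances from all other units are bounded below. So there is a $\theta_0>0$, independent of small $\varepsilon$, such that the update of $[L]X$ is given by $f_T$ for $|\theta|<\theta_0$. By Lemma 5, $[L^{-1}]f_T[L]X\in B$.

Put $M=(1-\alpha)I+\alpha T$. This matrix commutes with $L$, and $f_T(y)=My+O(|Ty-y|^2)$. Therefore, as $\varepsilon\to0$,

$$[L^{-1}]f_T[L]x\to[M]x\qquad(x\in X\setminus W).$$

For $x\in X\cap W$ the curve $e^{\theta A}x$ is a great circle, so the same composition sends $x$ to $e^{\alpha\theta A}x$. The limit points are distinct, and so they form a state in $B$.

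Write $1-\alpha+\alpha e^{i\theta}=re^{i\phi}$. Then $M$ is the product of $e^{\phi A}$ and a stretch of $W$ by the factor $r$, so $[M^{-1}]$ preserves $B$. Applying it returns the units outside $W$ to their original positions. Those in $W$ have been moved by $e^{(\alpha\theta-\phi)A}$, where

$$\alpha\theta-\phi=\tfrac16\alpha(1-\alpha)(1-2\alpha)\theta^3+O(\theta^5).$$

Since $0<\alpha<1/2$, this takes every value in an interval about zero. The same $\theta_0$ serves for the new state, so repetition gives every $s$. □

**LEMMA 7.** *Let $\mathbb F=\mathbb R$. An invariant family $B$ contains every state with $X=-X$ if $N$ is even, and every state if $N$ is odd.*

*Proof.* Let $x$ be a unit of a state in $B$. For a dense set of points $x'$, the plane spanned by $x$ and $x'$ lies in a hyperplane containing no units other than $\pm x$. Lemma 6 moves $x$ to $x'$, carries $-x$ along if it is a unit, and fixes the rest. Since $B$ is closed, an unpaired unit can be moved to any unoccupied point, and an antipodal pair to any unoccupied pair of points.

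If $N$ is even, pair off the unpaired units and then move the pairs as desired.

If $N$ is odd, there is an unpaired unit $a$. Suppose there is also a pair $\pm b$. Move $a$ to a small distance $4\eta$ from $b$, and let $T$ rotate their plane through $3\eta$ from $a$ towards $b$. Both $Ta$ and $Tb$ are assigned to $b$, and all other inputs to their own units. Thus $a$, $b$ and $-b$ turn through the angles $0$, $2\alpha\eta$ and $3\alpha\eta$, and end in three different fibres. For small $\eta$ no new pair is created.

Repeating this breaks every pair. The units can then be moved one at a time to a dense set of states, so $B=\Omega$. □

**LEMMA 8.** *Let $\mathbb F=\mathbb C$ or $\mathbb H$. For every invariant family $B$, there is a subgroup $\Gamma\subset Z$, of order dividing $N$, such that $B$ contains all $\Gamma$-symmetric states lying in a single fibre.*

*Proof.* Let $\mathcal P$ be the collection of $N$-point sets $P\subset Z$ with $e_1P\in B$. By $G$-invariance, any point of $S$ could replace the basis vector $e_1$ in this definition.

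*Step 1: merging fibres.* Suppose that $\bigcup_lx_lP_l\in B$, where $P_l\subset Z$ and the $x_l$ lie in distinct fibres. We claim that

$$\bigcup_l\gamma_lP_l\in\mathcal P\quad\text{for all }\gamma_l\in Z\text{ that make the union disjoint.}\tag{A.7}$$

Each line $x_l\mathbb F$ lies in a hyperplane missing the other occupied fibres. Apply Lemma 6 with $A=x_l\xi x_l^*$, where $\xi$ is a unit imaginary scalar. This replaces $x_lP_l$ by $x_le^{s\xi}P_l$, and $e^{s\xi}$ may be any element of $Z$.

Choose $v\in S$ with every $v^*x_l\ne0$, and put $\beta_l=v^*x_l/|v^*x_l|$. Replace each $x_lP_l$ by $x_l\beta_l^{-1}\gamma_lP_l$, and then shrink $v^\perp$ by Lemma 5. The limit is $v\bigcup_l\gamma_lP_l$. This proves (A.7), and shows that $\mathcal P$ is non-empty.

*Step 2: splitting a fibre.* Let $P\in\mathcal P$. Call $t\in Z$ tie-free if each $tr$, $r\in P$, has a unique nearest point in $P$. For such $t$, let $\Lambda_p$ be the set of $r$ for which that nearest point is $p$, and put

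$$w_p=\sum_{r\in\Lambda_p}rp^{-1}.$$

Choose $T\in G$ with $Te_1=e_1t\sin\eta+e_2\cos\eta$, where $\eta>0$ is small. Since $\langle Te_1r,e_1p\rangle=\sin\eta\,\langle tr,p\rangle$, the index sets for $e_1P$ are the $\Lambda_p$. As $\eta\to0$, the updated position of $e_1p$ tends to

$$\Big(e_1\cos s_p+e_2\frac{w_p}{|w_p|}\sin s_p\Big)p,\qquad s_p=\frac{\pi\alpha|w_p|}{2}<\frac\pi2,$$

where the second term is zero if $w_p=0$.

These limits are distinct by Lemma 1, so they form a state in $B$. Two of them share a fibre exactly when their values of $w_p$ agree. By (A.7), *the level sets of $w$ may be left-translated independently without leaving $\mathcal P$*, provided that the translates are disjoint.

*Step 3: finding the group.* Call a non-empty subset $Q$ of $P\in\mathcal P$ *free* if $(P\setminus Q)\cup\gamma Q\in\mathcal P$ for every $\gamma\in Z$ that makes the union disjoint. Level sets of $w$ are free. Choose $P$ and a free $Q\subset P$ with $k=|Q|$ as small as possible.

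Suppose first that $k=N$. Then $w$ is constant for every tie-free $t$. If $\Lambda_p$ is non-empty then $w_p\ne0$, because $\langle tr,p-p'\rangle>0$ for all $r\in\Lambda_p$ and any other point $p'\in P$. Hence no $\Lambda_p$ is empty, and so $\Lambda_p=\{wp\}$ for every $p$.

Given $a,b\in P$, take a tie-free $t$ near $ba^{-1}$. Then $a\in\Lambda_b$, so $w=ab^{-1}$ and $ab^{-1}P=P$. It follows that $\Gamma=b^{-1}P$ is a group of order $N$. Its left cosets are the translates of $P$, and the lemma holds in this case.

Now suppose that $k<N$, and put $R=P\setminus Q$. Take $a\in Q$, $b\in R$ and $g\ne1$ sufficiently close to 1 in $Z$. Put

$$\gamma=g^{-1}ba^{-1},\qquad P_1=R\cup\gamma Q\in\mathcal P,\qquad Q_1=R\cap ba^{-1}Q.$$

The set $Q_1$ contains $b$. As $g\to1$, the only pairs of points of $P_1$ that approach each other are $g^{-1}r$ and $r$, for $r\in Q_1$.

Apply Step 2 to $P_1$ with $t=g$. Both inputs from such a pair are assigned to $r$, and every other input is assigned to its own point. Thus $w=0$ on $g^{-1}Q_1$, $w=1+g^{-1}$ on $Q_1$, and $w=1$ elsewhere. So $Q_1$ is free, and minimality of $k$ forces $Q_1=ba^{-1}Q\subset R$.

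Since $a$ and $b$ were arbitrary, we have shown that *the complement of any free set $Q$ of size $k$ is invariant under right multiplication by $Q^{-1}Q$*. Let $\Gamma$ be the group generated by $Q^{-1}Q$, so that $R\Gamma=R$.

Apply the same conclusion to $Q_1\subset P_1$. Because $Q_1^{-1}Q_1=Q^{-1}Q$, the set $P_1\setminus Q_1$ is $\Gamma$-invariant. It contains $\gamma a$, and hence contains $\gamma ah=g^{-1}bh$ for each $h\in\Gamma$. This point is close to, but different from, the point $bh$ of $R$. It is therefore not in $R$, and must be in $\gamma Q$. Thus $a\Gamma\subset Q$. The reverse inclusion holds by the definition of $\Gamma$, so $Q=a\Gamma$ and $P$ is a union of left cosets of $\Gamma$.

Finally, $\gamma Q$ and $Q_1=b\Gamma$ were separate level sets in $P_1$. So $Q$ and any one other coset in $P$ may be replaced by any two distinct cosets disjoint from the rest, and both new cosets are free. Keeping one free coset in hand and placing the others in turn, we reach every union of $N/k$ left cosets. □

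### Proof of Theorem 2

Choose $\alpha_0\le1/(10N)$ small enough for Lemmas 2 and 3.

Almost surely the run has an accumulation point $Y\in K$. The set $\Gamma_\infty$ is closed under multiplication and lies in the group $\{h:Yh=Y\}$, whose order divides $N$. Hence $\Gamma_\infty$ is a group of order dividing $N$. This proves (i) and (ii) when $\mathbb F=\mathbb R$ and $N$ is odd. In all other cases every $N$-maximal group is non-trivial, and we argue as follows.

Let $\mathcal A$ be the event that the convergence in (3) holds exponentially fast for all $h$ in some $N$-maximal group. On $\mathcal A$, that group equals $\Gamma_\infty$. Let $p(X)$ be the probability of $\mathcal A$ from the initial state $X$.

Let $X$ be symmetric under an $N$-maximal group $\Gamma$. By Lemma 3, a network started near $X$ will, with probability close to 1, approach exponentially a sequence $X(n)q$. That sequence is symmetric under $q^{-1}\Gamma q$. This proves (ii), and shows that

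$$p(Y)\to1\quad\text{as }Y\to X.\tag{A.8}$$

Suppose that (i) fails for some initial state. The event $\mathcal A$ is invariant under time shifts, so Lévy's zero–one law gives $p(X(n))\to0$ with positive probability. Since the network returns to $K$ infinitely often, the set

$$B=\{X\in\Omega:\ p(Y_k)\to0\text{ for some sequence }Y_k\to X\}$$

is non-empty. It is closed, and it is $G$-invariant by (2).

If $Y_k\to X$ and $p(Y_k)\to0$, then

$$\int_Gp(\Phi_T(Y_k))\,dT=p(Y_k)\to0.$$

Along a subsequence the integrand tends to zero almost everywhere. Thus $\Phi_T(X)\in B$ for almost every $T$, and by continuity for every tie-free $T$. So $B$ is an invariant family.

It follows that $B$ contains a state symmetric under an $N$-maximal group. For $\mathbb R$ this is Lemma 7. For $\mathbb C$ and $\mathbb H$, enlarge the group of Lemma 8 to an $N$-maximal group, and take a union of its cosets in one fibre. Such a state contradicts (A.8), which proves (i).

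For (iii), suppose that $|\Gamma_\infty|=N$. The $N$ points of $x_1(n)\Gamma_\infty$ are a fixed distance apart, and each is within $o(1)$ of a unit. Hence $\rho(X(n),x_1(n)\Gamma_\infty)\to0$, and the network crystallises.

Conversely, suppose that it crystallises to $Y$. By Lemma 4, the rotations of $Y$ form an invariant family, on which $\delta$ is constant. The families in Lemmas 7 and 8 contain states with arbitrarily small $\delta$, except when $N=2$ in Lemma 7 or $|\Gamma|=N$ in Lemma 8. In both exceptional cases $Y=x\Gamma$ for a group $\Gamma$ of order $N$. Every rotation of $Y$ is then $\Gamma$-symmetric, so $\Gamma_\infty=\Gamma$. □

*Note.* The threshold $\alpha_0$ depends on the sphere and on $N$, and we have not estimated it. The exponential rate in Theorem 2 is asymptotic: the proof gives no bound on the time that passes before the symmetry begins to form.
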